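# A SHORT REGRET ANALYSIS OF STOCHASTIC EULER'S HEAVY BALL METHOD, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Euler's heavy ball (SEHB) is a momentum method whose learning rates are scaled by a decreasing energy variable. The paper that introduced it states a regret bound for online convex optimization and deduces an average regret of $O(1/\sqrt T)$. This theorem cannot be proved at full strength, because it is false. For every admissible choice of learning rate and momentum, one-dimensional examples violate the theorem and its corollary. We give a corrected theorem with a short proof that needs neither bounded gradients nor vanishing momentum. When the losses share a minimizer within the assumed distance of the iterates, it implies the original inequality, with the original constants, beyond an explicit horizon. A further example shows that the horizon condition cannot be dropped. For general convex losses, with the energy bounded away from zero, the worst-case regret has order $T^{3/4}$.

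## 1 INTRODUCTION

Momentum and adaptive learning rates are two common additions to stochastic gradient descent. The heavy ball method (Polyak, 1964) accumulates past gradients. AEGD (Liu & Tian, 2020) differentiates the square root of a shifted loss and scales each coordinate of the step by an energy variable. SEHB (Anonymous, n.d.) does both. We call that paper *the source*. Its main result, Theorem 1, bounds the regret for step sizes $\eta/\sqrt t$ and geometrically decaying momentum.

The closest other work is by Liu & Tian (2022a), who study the same iteration with constant step size and momentum under the name AEGDM. They obtain energy estimates and a regret bound of order $\sqrt T(\sum_i 1/r_{T,i})^{1/2}$, where $r$ is the energy. Liu & Tian (2022b) give a similar bound for a variant. Those results concern constant step sizes, and our examples do not contradict them.

Regret proofs of this kind have needed repair before. Reddi et al. (2018) showed that the analysis of Adam treats a sequence of weights as monotone when it is not, and they built periodic counterexamples. Orvieto et al. (2022) showed that Polyak step sizes, which depend on the sampled loss, can bias the iterates when the losses have no common minimizer. Our first example combines these two mechanisms. On the positive side, Alacaoglu et al. (2020, Section 3.1) observed that the momentum term telescopes when there is no projection.

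In this paper we disprove the source's theorem and prove a replacement. The proof uses the telescoping argument of Zinkevich (2003), the observation of Alacaoglu et al., and decaying-step versions of the energy estimates of Liu & Tian (2022a, Theorem 4.1). We derive all of these in full. Our contributions are the counterexamples and the corrected bound, which comes from splitting the rounds by the sign of their regret before telescoping.

## 2 NOTATION AND PRELIMINARIES

**Notation.** A subscript $t$ indicates a round and a subscript $i$ a coordinate. Products, squares and quotients of vectors are taken coordinate by coordinate.

**Online convex optimization framework.** The losses $f_t:\mathbb R^d\to\mathbb R$ are convex and differentiable, with $f_t+c>0$. As in the source, the decisions $\theta_t$ are assumed to lie in a convex feasible set $\mathcal F$. With $\theta^*$ a minimizer of $\sum_{t=1}^T f_t$ over $\mathcal F$, the regret is

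$$R(T)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta^*)\big).$$

**Square-root losses.** Put $g_t=\sqrt{f_t+c}$, $G_t=\nabla g_t(\theta_t)$ and $\rho=g_1(\theta_1)$. Then $\nabla f_t(\theta_t)=2g_t(\theta_t)G_t$.

## 3 ALGORITHM AND CONVERGENCE ANALYSIS

This section recalls the method and the claimed bound, and then states the correction.

### 3.1 Algorithm

SEHB starts from $\theta_1$, with $v_1=0$ and $r_{1,i}=\rho$, and iterates

$$r_{t+1}=\frac{r_t}{1+2\eta_tG_t^2},\qquad v_{t+1}=\gamma_tv_t+G_t,\qquad \theta_{t+1}=\theta_t-2\eta_tr_{t+1}v_{t+1}.\tag{1}$$

The source labels the initial values $v_0$ and $r_0$, although its loop first reads $v_1$ and $r_1$. Throughout, $\eta_t=\eta/\sqrt t$ with $\eta>0$. Each $r_{t,i}$ is positive and nonincreasing in $t$.

### 3.2 Convergence Analysis

**Claim (Theorem 1 of the source).** Let $T\ge2$ and $\gamma_t=\gamma\lambda^{t-1}$, with $\gamma\in[0,1)$ and $\lambda\in(0,1)$. Assume $\|\nabla g_t\|_\infty\le G_\infty$ on $\mathbb R^d$, $g_t\le g_\infty$ on $\mathcal F$, and $\|\theta_n-\theta_m\|_\infty\le D_\infty$ for $n,m\le T$. Then

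$$R(T)\le\frac{g_\infty D_\infty^2\sqrt T}{2\eta}\sum_{i=1}^d\Big(\frac1{r_{T+1,i}}+\frac1{r_{2,i}}\Big)+\frac{g_\infty D_\infty^2d\gamma}{1-\lambda}+\frac{g_\infty dG_\infty^2\gamma^2(\gamma+2g_\infty^2\lambda^2\eta)}{\lambda^2(1-\gamma)^2(1-\lambda^2)}.\tag{2}$$

Section 4 refutes the Claim, even when $D_\infty$ is the diameter of a feasible set containing all iterates and the unconstrained minimizer. The following holds instead.

**Theorem 1.** *Let $1>\gamma=\gamma_1\ge\gamma_2\ge\dots\ge0$ and $\kappa=(1+\gamma)/(1-\gamma)^2$. Assume $g_t(\theta_t)\le g_\infty$ and $\|\theta_t-\theta^*\|_\infty\le D$ for $t\le T$. Let $N$ be the number of rounds $t\le T$ with $f_t(\theta_t)<f_t(\theta^*)$. Then*

$$R(T)\le g_\infty\sum_{i=1}^d\left(\frac{D^2\sqrt T}{2\eta\,r_{T+1,i}}+\kappa\rho+D\sqrt{\frac{2\rho N\sqrt T}{\eta\,r_{T+1,i}}}\right).\tag{3}$$

The proof is in Appendix A. Theorem 1 applies to every instance of the Claim, with $D=D_\infty+\|\theta_1-\theta^*\|_\infty$. If $\mathcal F$ has $\ell_\infty$-diameter at most $D_\infty$, one can take $D=D_\infty$.

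**Corollary 1.** *Assume the hypotheses of the Claim. Suppose also that $\theta^*$ minimizes every $f_t$ over $\mathcal F$, and that $\|\theta_t-\theta^*\|_\infty\le D_\infty$ for $t\le T$. Then*

$$R(T)\le\frac{g_\infty D_\infty^2\sqrt T}{2\eta}\sum_{i=1}^d\frac1{r_{T+1,i}}+g_\infty d\kappa\rho.$$

*If $D_\infty^2\sqrt T\ge2\eta\kappa\rho^2$, then (2) holds, even without its last two terms.*

Indeed, here $N=0$. Since $r_{2,i}\le\rho$, the condition on $T$ gives $\kappa\rho\le D_\infty^2\sqrt T/(2\eta r_{2,i})$. A fixed loss $f_t=f$ is a special case of a common minimizer.

**Remark.** Suppose $D$ and $g_\infty$ are independent of $T$ and the energies are bounded away from zero. Then (3) gives $R(T)=O(\sqrt T+\sqrt N\,T^{1/4})$. This is $O(\sqrt T)$ when $N=O(\sqrt T)$, and it is always $O(T^{3/4})$. Proposition 1(c) shows that the exponent $3/4$ is optimal. Theorem 1 also covers the constant momentum $0.9$ used in the source's experiments.

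## 4 COUNTEREXAMPLES

We give two examples, both with $d=1$, $c=1$ and nonnegative convex losses.

### 4.1 Alternating Losses

**Proposition 1.** *Fix any $\eta>0$, $\gamma\in[0,1)$ and $\lambda\in(0,1)$, and put*

$$\varepsilon=\min\Big\{\frac12,\ \frac{(1-\gamma)(1-\lambda)}{128\eta}\Big\}.$$

*Each of the following occurs for some loss sequence satisfying the hypotheses of the Claim with $\mathcal F=[-2,2]$, $D_\infty=4$, $g_\infty=6$ and $G_\infty=3/2$.*

*(a) $R(T)\ge\varepsilon T^{2/3}$ and $r_{T+1}\ge3$ for all $T$.*

*(b) $R(T)\ge\varepsilon T$ for all $T$.*

*(c) $R(T)\ge\varepsilon T^{3/4}$ and $r_{T+1}\ge3$ at any one prescribed horizon $T$.*

In case (a), the right side of (2) is at most $32\sqrt T/\eta$ plus a constant, so the Claim fails for all large $T$. Case (b) refutes the source's Corollary 1, which asserts $R(T)/T=O(1/\sqrt T)$.

*Proof.* Let $\sigma_t=(-1)^{t+1}$, and take any sequence $\varepsilon\ge\beta_1\ge\beta_2\ge\dots>0$. Define

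$$\phi(\theta)=\sqrt{1+\max(|\theta|-1,0)^2}-1,\qquad g_t(\theta)=3+\sigma_t+\sigma_t\beta_t\theta+\phi(\theta),\qquad f_t=g_t^2-1.$$

The function $\phi$ is convex and continuously differentiable, and it vanishes on $[-1,1]$. It satisfies $|\phi'|\le1$ and $\phi'(\pm2)=\pm1/\sqrt2$. Hence $|g_t'|\le3/2$ on $\mathbb R$, $1\le g_t\le6$ on $\mathcal F$, and $g_t$ increases as $\theta$ moves away from $\mathcal F$. So $g_t\ge1$ everywhere, each $f_t$ is convex and nonnegative, and the global minimizers of $\sum_{t\le T}f_t$ lie in $\mathcal F$.

Start at $\theta_1=0$, so that $\rho=4$. We show by induction that $|\theta_t|\le1/16$. If this holds through round $t$, then $G_k=\sigma_k\beta_k$ and $|v_k|\le\varepsilon/(1-\gamma)$ for $k\le t$. By (1),

$$-\theta_{t+1}=\sum_{k=1}^t2\eta_kr_{k+1}\sigma_k\beta_k+\sum_{k=1}^t2\eta_kr_{k+1}\gamma_kv_k.$$

The factors $2\eta_kr_{k+1}$ are nonincreasing and at most $8\eta$. The first sum therefore alternates with terms of nonincreasing size, and the second is dominated by a geometric series. Thus

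$$|\theta_{t+1}|\le8\eta\varepsilon\Big(1+\frac{\gamma}{(1-\gamma)(1-\lambda)}\Big)\le\frac{8\eta\varepsilon}{(1-\gamma)(1-\lambda)}\le\frac1{16}.$$

This completes the induction and verifies the hypotheses of the Claim.

Now compare with the feasible point $-1$:

$$
\begin{aligned}
f_t(\theta_t)-f_t(-1)&=2(3+\sigma_t)\sigma_t\beta_t(1+\theta_t)+\beta_t^2(\theta_t^2-1)\\
&\ge6\sigma_t\beta_t+2\beta_t-8\beta_t|\theta_t|-\beta_t^2\\
&\ge6\sigma_t\beta_t+\beta_t.
\end{aligned}
$$

The alternating sum $\sum_{t\le T}\sigma_t\beta_t$ is nonnegative. Using also $1+z\le e^z$ and $\eta\varepsilon^2\le1/256$ in the update for $r$, we obtain

$$R(T)\ge\sum_{t=1}^T\beta_t,\qquad r_{T+1}\ge4e^{-S/128},\qquad\text{where } S=\sum_{t=1}^T\frac{(\beta_t/\varepsilon)^2}{\sqrt t}.$$

For (a), take $\beta_t=\varepsilon t^{-1/3}$, so that $S\le\sum_{t\ge1}t^{-7/6}\le7$. For (b), take $\beta_t=\varepsilon$. For (c), take $\beta_t=\varepsilon T^{-1/4}$, so that $S\le2$. Since $4e^{-7/128}>3$, all three statements follow. □

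### 4.2 A Fixed Quadratic Loss

The next example shows that the horizon condition in Corollary 1 cannot be dropped.

**Proposition 2.** *Let $\eta>0$, $\gamma=0$, $L=10/\eta$ and $f_t(\theta)=L\theta^2$ for all $t$. For all sufficiently small $\theta_1=\delta>0$, the number $M=\sup_{t\ge1}|\theta_t|$ is finite. The hypotheses of the Claim hold with $\mathcal F=[-M,M]$, $D_\infty=2M$, $g_\infty=\sqrt{1+LM^2}$ and $G_\infty=\sqrt L$, but (2) fails at $T=100$.*

*Proof.* Here $g_t'(\theta)=L\theta/\sqrt{1+L\theta^2}$, so $|g_t'|\le\sqrt L$ and

$$\theta_{t+1}=\theta_t\Big(1-\frac{20\,r_{t+1}}{g_t(\theta_t)\sqrt t}\Big).$$

If $L\delta^2\le0.01$, then $r_{t+1}/g_t(\theta_t)\le\sqrt{1.01}$. This gives $|\theta_{t+1}|\le|\theta_t|$ for $t\ge101$. Hence $M=\max_{t\le101}|\theta_t|$, and the hypotheses hold.

Let $\delta\to0$. By induction, $\theta_t\to0$ and $r_{t+1}\to1$ for each fixed $t$. For $t\le100$, it follows that

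$$|\theta_{t+1}/\theta_t|\to q_t:=20/\sqrt t-1\ge1.$$

Since $q_{100}=1$, we have $M/|\theta_{100}|\to1$, and also $M\to0$. The right side of (2) is therefore $(4+o(1))LM^2$. But $q_t^2<10/9$ for $95\le t\le99$, so

$$R(100)\ge L\sum_{t=95}^{100}\theta_t^2\ge\Big(\sum_{k=0}^50.9^k-o(1)\Big)LM^2\ge(4.68-o(1))LM^2.\qquad\square$$

### 4.3 Analysis

The two examples correspond to two errors in the source's proof.

First, in passing from its (21) to its (22), the source replaces squared distances by $D_\infty^2$ inside a weighted sum. This requires nonnegative coefficients. The coefficients are differences involving $g_t(\theta_t)$, and they can be negative. In Proposition 1, $g_t(\theta_t)$ alternates between about $4$ and about $2$. The gradients of $g_t$ then cancel, while those of $f_t$ accumulate. The last term of (3) accounts for this.

Second, the source's Lemma 3 asserts $|v_{t+1,i}|\le G_\infty\gamma_t/(1-\gamma_t)$. At $\gamma=0$ this would force every $G_t$ to vanish. The cost of the squared steps is consequently underestimated, as Proposition 2 shows. The term $\kappa\rho$ in (3) restores it.

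## 5 CONCLUSION

The stated regret bound for SEHB is false, and so is the consequence that its average regret always vanishes. Theorem 1 replaces it in every setting it was meant to cover, and Corollary 1 recovers the original inequality under explicit additional conditions. The source's four lemmas and weighted telescoping are replaced by an energy identity, one summation by parts and a split of the rounds by sign.

Like (2), our bound depends on the final energy. We do not determine when the energy stays bounded away from zero. Proposition 1(b), together with (3), shows that the hypotheses of the Claim do not guarantee this.

## REFERENCES

Ahmet Alacaoglu, Yura Malitsky, Panayotis Mertikopoulos, and Volkan Cevher. A new regret analysis for Adam-type algorithms. In *ICML*, 2020. arXiv:2003.09729.

Anonymous. A new variant of stochastic heavy ball optimization method for deep learning. Manuscript under double-blind review, n.d.

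Hailiang Liu and Xuping Tian. AEGD: Adaptive gradient descent with energy. arXiv:2010.05109, 2020.

Hailiang Liu and Xuping Tian. An adaptive gradient method with energy and momentum. *Annals of Applied Mathematics*, 38(2):183–222, 2022a. arXiv:2203.12191.

Hailiang Liu and Xuping Tian. SGEM: Stochastic gradient with energy and momentum. arXiv:2208.02208, 2022b.

Antonio Orvieto, Simon Lacoste-Julien, and Nicolas Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. arXiv:2205.04583, 2022.

Boris T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4, 1964.

Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018. arXiv:1904.09237.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

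## APPENDIX

## A CONVERGENCE PROOF

*Proof of Theorem 1.* Put $x_t=\theta_t-\theta^*$ and $w_t=1/(2\eta_tr_{t+1})$. In Steps 1 and 2 we fix a coordinate and omit its index. The weights $w_t$ are positive and nondecreasing, and (1) gives

$$G_t^2/w_t=r_t-r_{t+1},\qquad v_{t+1}=w_t(x_t-x_{t+1}).\tag{4}$$

**Step 1: energy.** The first identity in (4) telescopes to

$$\sum_{t=1}^TG_t^2/w_t\le\rho.\tag{5}$$

Let $K_t=v_{t+1}^2/w_t$ and $K_0=0$. Since $|v_{t+1}|\le\gamma|v_t|+(1-\gamma)\frac{|G_t|}{1-\gamma}$, convexity of the square gives $v_{t+1}^2\le\gamma v_t^2+G_t^2/(1-\gamma)$. As the weights are nondecreasing,

$$K_t\le\gamma K_{t-1}+\frac{G_t^2}{(1-\gamma)w_t}.$$

Summing and using (5) yields $\sum_{t=1}^TK_t\le\rho/(1-\gamma)^2$.

**Step 2: telescoping.** Let $A_t=w_t(x_t^2-x_{t+1}^2)$. The second identity in (4) gives

$$2v_{t+1}x_t=A_t+K_t,\qquad 2v_{t+1}x_{t+1}=A_t-K_t.$$

The first $T$ rounds do not use $\gamma_{T+1}$, so set it to $0$. From $G_t=v_{t+1}-\gamma_tv_t$ and $v_1=0$,

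$$\sum_{t=1}^T2G_tx_t=\sum_{t=1}^T(1-\gamma_{t+1})A_t+\sum_{t=1}^T(1+\gamma_{t+1})K_t.$$

The last sum is at most $\kappa\rho$ by Step 1. The numbers $p_0=0$ and $p_t=(1-\gamma_{t+1})w_t$ are nondecreasing, with $p_T=w_T$. Hence the first sum on the right equals

$$\sum_{t=1}^T(p_t-p_{t-1})x_t^2-p_Tx_{T+1}^2\le D^2w_T.$$

Therefore

$$\sum_{t=1}^T2G_tx_t\le D^2w_T+\kappa\rho.\tag{6}$$

**Step 3: splitting by sign.** Return to vectors, and let $u_t=2\langle G_t,x_t\rangle$. By convexity,

$$f_t(\theta_t)-f_t(\theta^*)\le g_t(\theta_t)u_t.$$

Let $\mathcal N$ be the set of the $N$ rounds in which the left side is negative. These rounds can be dropped from an upper bound on the regret. In every other round $u_t\ge0$, so the right side is at most $g_\infty u_t$. Thus

$$R(T)\le g_\infty\sum_{t\notin\mathcal N}u_t\le g_\infty\Big(\sum_{t=1}^Tu_t+2D\sum_{i=1}^d\sum_{t\in\mathcal N}|G_{t,i}|\Big).$$

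By (5), $\sum_{t\le T}G_{t,i}^2\le\rho w_{T,i}$, so Cauchy–Schwarz gives $\sum_{t\in\mathcal N}|G_{t,i}|\le\sqrt{N\rho w_{T,i}}$. Combining this with (6),

$$R(T)\le g_\infty\sum_{i=1}^d\Big(D^2w_{T,i}+\kappa\rho+2D\sqrt{N\rho w_{T,i}}\Big).$$

Substituting $w_{T,i}=\sqrt T/(2\eta r_{T+1,i})$ gives (3). □
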